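# Optimal Coresets for Wasserstein Distributionally Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) protects a learned model against perturbations of its training data, but it is expensive on large datasets. Huang, Huang, Liu and Ding showed that the data can be replaced by a small coreset when the loss is Lipschitz on a bounded parameter region in $\mathbb R^d$. We determine how small such a coreset can be. Let $K$ be the Lipschitz constant times the radius of the region, divided by a lower bound on the optimal risk. For $d\ge3$, the worst-case size of an $\epsilon$-coreset is
$$\Theta\Big(d\cdot\min\Big\{(K/\epsilon^2)^{\frac d{d+1}},\ (K/\epsilon)^{\frac{2d}{d+2}}\Big\}\Big)$$
whenever $\epsilon\le c\min\{1,K\}$. All constants are absolute. For $d\le2$, the formula holds up to logarithmic factors. Given access to the dual loss, our construction makes logarithmically many passes over the data and then does polynomial work independent of the dataset size. We also prove that the "dual coresets" of the earlier approach cannot attain this size.

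## 1 Introduction

Training data are often noisy, manipulated, or drawn from a drifting distribution. **Wasserstein distributionally robust optimization** (WDRO) addresses this by judging a hypothesis on the worst distribution near the data [1–3].

Let $\xi_1,\dots,\xi_n$ be points of a metric space $(\Xi,\mathtt d)$, and let $\ell\ge0$ be a loss function. A *mass vector* is a vector $w\in\mathbb R^n_{\ge0}$ with $\sum_iw_i=1$. Given an order $p\ge1$ and a radius $\sigma>0$, its **worst-case risk** is
$$R_w(\theta)=\sup\Big\{\mathbb E^{\mathbb Q}[\ell(\theta,\xi)]:\ W_p\Big(\mathbb Q,\sum_iw_i\delta_{\xi_i}\Big)\le\sigma\Big\},$$
where $W_p$ is the $p$-Wasserstein distance. Write $\mu$ for the uniform mass vector and $R=R_\mu$. The WDRO problem is to minimize $R$ over a region $\Theta\subset\mathbb R^d$. Its cost grows with $n$, so we want to replace $\mu$ by a sparse vector.

**Definition 1 ($\epsilon$-coreset).** Let $\epsilon\in(0,1)$. A mass vector $w$ is an $\epsilon$-coreset if $|R_w(\theta)-R(\theta)|\le\epsilon R(\theta)$ for all $\theta\in\Theta$. Its *size* is its number of nonzero entries.

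Huang, Huang, Liu and Ding [4] considered losses that are $L$-Lipschitz on a ball of radius $l$ containing $\Theta$. They construct a *dual coreset*, which approximates the dual objective for a whole interval of multipliers. Their main result [4, Theorem 2] splits the data into $O(\log^2n)$ cells and samples
$$\tilde O\Big(\frac{B^2}{A^2}\cdot S_0^2\cdot\frac d{\epsilon^2}\Big),\qquad S_0=\frac{B+Ll+L_\lambda\lambda_{\mathtt{anc}}}{H_{\min}},\tag{1}$$
points from each. These quantities are recalled in Section 2. Here $B\ge A$, the number $H_{\min}$ is a lower bound on the optimal risk, and $\lambda_{\mathtt{anc}}$ grows like $\sigma^{-p}$ as $\sigma\to0$. To our knowledge, (1) is the best previous bound for general WDRO.

### 1.1 Our Contribution

Let $\rho>0$ be any lower bound on $\inf_\Theta R$, and put
$$K=\max\Big\{\epsilon,\frac{Ll}\rho\Big\},\qquad\Phi=\min\Big\{(K/\epsilon^2)^{\frac d{d+1}},\ (K/\epsilon)^{\frac{2d}{d+2}}\Big\}.\tag{2}$$
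We always have $1\le\Phi\le\min\{K,K^2\}/\epsilon^2$. The choice $\rho=H_{\min}$ gives $K\le S_0$.

**- Smaller coresets.** For $d\ge3$ we construct coresets of size $O(d\Phi)$ (Theorem 1). Compared with (1), the dependence on $K$ falls from quadratic to sublinear, and the dependence on $1/\epsilon$ becomes subquadratic. The logarithms disappear, as do $A$, $B$, $L_\lambda$ and $\lambda_{\mathtt{anc}}$.

This construction evaluates the dual loss exactly, whereas [4] needs only estimates of it. In that weaker model, our first stage alone replaces $(B/A)^2S_0^2$ by $S_0$ with the same linear running time (Corollary 1).

**- Matching lower bounds.** Size $\Omega(d\Phi)$ is necessary for every $p$ and $\sigma$ (Theorem 2). Moreover, at $K=1$ a dual coreset can need $\Omega(d\epsilon^{-2+8/(2d+5)})$ points (Theorem 3), while a coreset needs only $O(d\epsilon^{-2+8/(2d+4)})$. The optimal size therefore cannot be reached through dual coresets.

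The main idea is to approximate the dual objective only at nearly optimal multipliers. There the average of the dual losses is almost flat. Each of them is convex in the multiplier, so on average each is almost affine. We use this at every scale of the parameter space, and the multiplier then costs no extra dimension.

### 1.2 Other Related Works

For non-robust Lipschitz losses on a ball, Wang, Guo and Ding [5] give sampling bounds that are quadratic in $1/\epsilon$. Our first stage is standard sensitivity sampling [6, 7]. Alishahi, Munteanu, Omlor and Phillips [8] give dimension-free sampling bounds for regularized linear classifiers. Those bounds exploit the linear structure and are incomparable with ours.

Our second stage uses the discrepancy method, which has been applied to machine learning coresets in [9, 10] and recently to $\ell_1$ sparsifiers in [11]. The exponent $2d/(d+2)$ corresponds to Makovoz's $L_2$ approximation rate [12]. It also appears, with a logarithm and for fixed $d$, in Phillips's additive-error kernel coresets [13]. Removing logarithms by multiscale partial coloring goes back to Matoušek [14]; see also Siegel [15]. We use Rothvoss's projection algorithm [16] with thresholds in the style of Lovett and Meka [17].

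These works treat objectives that are linear in the weights. The new issues here are the inner optimization, the relative error, and the sharp joint dependence on $d$, $K$ and $\epsilon$.

## 2 Preliminaries

As in [4], $\Xi=\mathbb X\times\mathbb Y$ is complete under the metric $\|x-x'\|+\frac\gamma2|y-y'|$, and the following assumptions hold.

**Assumption 1 (Parameters).** $\Theta$ lies in the Euclidean ball $\mathbb B$ with center $\theta_{\mathtt{anc}}$ and radius $l$. For each $\xi$, the function $\ell(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb B$.

**Assumption 2 (Data).** For $\theta\in\Theta$, the function $\ell(\theta,\cdot)$ is continuous. There are a point $\xi_0$ and a positive continuous function $\mathtt C$ with $\ell(\theta,\xi)\le\mathtt C(\theta)(1+\mathtt d^p(\xi,\xi_0))$.

**Proposition 1 (Strong duality [1–3]).** Let $h_i(\theta,\lambda)=\sup_{\zeta\in\Xi}\{\ell(\theta,\zeta)-\lambda\mathtt d^p(\zeta,\xi_i)\}$ and $\phi_i(\theta,z)=h_i(\theta,z/\sigma^p)$. For every mass vector $w$ and every $\theta\in\Theta$,
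$$R_w(\theta)=\inf_{z\ge0}\Big\{z+\sum_{i:\,w_i>0}w_i\phi_i(\theta,z)\Big\}.\tag{3}$$

We use (3) to define $R_w$ on all of $\mathbb B$. Our main construction relies only on (3) and the next claim.

**Claim 1.** For $\theta,\theta'\in\mathbb B$:

1. $\phi_i(\theta,\cdot)$ is nonnegative, convex, non-increasing, and finite for large $z$.
2. $\phi_i(\theta,z)\le\phi_i(\theta',z)+L\|\theta-\theta'\|_2$.
3. If $\phi_i(\theta,z)<\infty$, then $\phi_j(\theta,z')<\infty$ for all $j$ and all $z'>z$.

*Proof.* The function $h_i(\theta,\cdot)$ is a supremum of non-increasing affine functions, one of which is the constant $\ell(\theta,\xi_i)\ge0$. Assumption 1 gives part 2. Together with Assumption 2, it also gives finiteness for large $z$. For part 3, if $\lambda'>\lambda$, the triangle inequality shows that $\lambda\mathtt d^p(\zeta,\xi_i)-\lambda'\mathtt d^p(\zeta,\xi_j)$ is bounded above in $\zeta$. ∎

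**The quantities in (1).** A dual $\epsilon$-coreset [4] is a mass vector that preserves $\frac1n\sum_ih_i(\theta,\lambda)$ within a factor $1\pm\epsilon$ for all $\theta\in\Theta$ and $\lambda\in[\kappa,\bar\lambda(\theta)]$.

- $\kappa$ is the upper limit of $\ell(\theta,\xi)/\mathtt d^p(\xi,\xi_0)$ at infinity, and is zero if $\Xi$ is bounded. By Assumption 1 it does not depend on $\theta$. In [4], $h_i(\theta,\kappa)$ is assumed finite.
- $\bar\lambda(\theta)\ge\mathtt C(\theta)$ is an explicit upper bound on the optimal multiplier. The anchor $\lambda_{\mathtt{anc}}\ge\kappa$ satisfies $2\lambda_{\mathtt{anc}}\ge\bar\lambda(\theta)$.
- $L_\lambda$, called $R$ in [4], is a Lipschitz constant of $h_i(\theta,\cdot)$ on $[\kappa,\infty)$ for all $\theta\in\Theta$.
- $A$ and $B$ are the averages of given lower and upper estimates of $h_i(\theta_{\mathtt{anc}},\lambda_{\mathtt{anc}})$.
- $H_{\min}$ is the minimum of $\frac1n\sum_ih_i$ on $\Theta\times[0,2\lambda_{\mathtt{anc}}]$. Thus $H_{\min}\le B+Ll$ and $S_0\ge1$.

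Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We let $\beta\in(0,1)$ be the failure probability and put $D=d+\ln(1/\beta)$.

## 3 From Coresets to Nearly Optimal Multipliers

It is convenient to allow any $\rho>0$ in (2) and to measure error as follows.

**Definition 2 (Closeness).** A function $G'$ is *$\delta$-close* to $G$ if $|G'-G|\le\delta\max\{G,\rho\}$ everywhere.

If $G'$ is $\delta$-close to $G$, then $\max\{G',\rho\}\le(1+\delta)\max\{G,\rho\}$. Hence successive errors $\delta_1,\delta_2,\dots$ combine to at most $\exp(\sum_j\delta_j)-1$. If $\rho\le\inf_\Theta R$ and $R_w$ is $\epsilon$-close to $R$, then $w$ is an $\epsilon$-coreset.

**Normalization.** Let $y$ be the first of $\rho,2\rho,4\rho,\dots$ with $\frac1n\sum_i\phi_i(\theta_{\mathtt{anc}},y)\le y$. By (3) and monotonicity, $R(\theta_{\mathtt{anc}})\le2y$, and $R(\theta_{\mathtt{anc}})\ge y/2$ unless $y=\rho$.

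If $y>4(\rho+Ll)$, then $R\ge y/4>\rho$ on $\mathbb B$. In that case replace $\rho$ by $y/4$, which leaves $\max\{R,\rho\}$ unchanged. In either case we now have $R(\theta_{\mathtt{anc}})\le8(\rho+Ll)$.

Keeping $K$ fixed, increase $L$ until $Ll=K\rho$. After rescaling $\theta$, $z$ and the loss, we may assume that $\mathbb B$ is the unit ball at the origin and
$$L=1,\qquad\rho=1/K,\qquad T:=1+\rho,\qquad R\le9T\text{ on }\mathbb B,\qquad\epsilon T\le2.\tag{4}$$

**Discretization.** Put $\delta=\epsilon/100$. Let $Z$ be the set of multiples of $\delta\rho$ in $[0,21T]$ at which all $\phi_i$ are finite, and let $\Lambda$ be its convex hull. By Claim 1, $Z$ does not depend on $\theta$. It has $O((1+K)/\epsilon)$ points.

Let $f_i(\theta,\cdot)$ be the piecewise linear interpolant of $z+\phi_i(\theta,z)$ on $Z$. Then $f_i$ is nonnegative, convex in $z$ and 1-Lipschitz in $\theta$. Define
$$F_w=\sum_iw_if_i,\qquad M_w(\theta)=\min_{z\in\Lambda}F_w(\theta,z).$$

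**Lemma 1.** We have $R_w\le M_w$. If $R_w(\theta)<20T$, then $M_w(\theta)\le R_w(\theta)+\delta\rho$. In particular, $M_\mu\le10T$.

*Proof.* The minimum defining $M_w$ is attained on $Z$, which gives the first inequality. For the second, take any $z$ at which the objective in (3) is below $20T$. By Claim 1, the next strictly larger multiple of $\delta\rho$ belongs to $Z$. Moving there raises the objective by at most $\delta\rho$. This also shows that $Z$ is nonempty. ∎

**Lemma 2 (Sufficiency of nearly optimal multipliers).** Fix $\theta$ and $\tau>0$. Suppose $|F_{w'}(\theta,z)-F_w(\theta,z)|\le\tau/3$ whenever $F_w(\theta,z)\le M_w(\theta)+\tau$. Then $|M_{w'}(\theta)-M_w(\theta)|\le\tau/3$.

*Proof.* Omit $\theta$. Let $z^*$ minimize $F_w$, and let $J=\{F_w\le M_w+\tau\}$. If $z\notin J$, some $y$ between $z^*$ and $z$ has $F_w(y)=M_w+\tau$. Then $F_{w'}(y)>F_{w'}(z^*)$, and convexity gives $F_{w'}(z)\ge F_{w'}(y)$. So both minima are attained in $J$. ∎

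## 4 The Construction of Coresets

We first sample, to remove the dependence on $n$. We then repeatedly delete a constant fraction of the remaining points. We assume $d\ge3$; Appendix A.3 treats $d\le2$.

### 4.1 The Construction Algorithm

**Sampling.** Given $u\in\mathbb R^n_{\ge0}$, put
$$U=\rho+Ll+\frac1n\sum_iu_i,\qquad S=\frac U\rho,\qquad q_i=\frac{\rho+Ll+u_i}{nU}.$$
The procedure $\mathrm{Sample}(u,\epsilon)$ draws $m_0=\lceil CS\epsilon^{-2}(d\ln(2S/\epsilon)+\ln(1/\beta))\rceil$ independent indices from $q$. Each draw of $i$ adds mass $1/(m_0nq_i)$ to $i$. The total mass is then normalized to one. If $m_0\ge n$, the procedure returns $\mu$.

The next four paragraphs describe one *round* of reduction. Its input is a mass vector $w$ of size $N$, and we ignore indices outside the support. Write $f=(f_i)_i$ and $\|u\|_w=\sum_iw_i|u_i|$. Inequalities between vectors are coordinatewise. For $k\in\mathbb Z$, put
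$$a_k=2^{1-k},\qquad\rho_k=\min\{a_k,\rho\},\qquad s_k=\sqrt{a_k\rho_k}.$$

**Cells.** The only cell of level 0 is the root $o=\mathbb B$. The cells of level $k\ge1$ are the nonempty intersections of $\mathbb B$ with the closed cubes of the lattice $(a_k/\sqrt d)\mathbb Z^d$. Each such cell $v$ has a parent $v^-\supseteq v$.

A cell of level $k$ has diameter at most $a_k$. The cubes lie in $2\mathbb B$, and $\mathrm{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$. So level $k$ has at most $2^{(k+3)d}$ cells.

For a cell $v$ of level $k$, let $\theta_v$ be its point nearest the origin. Let $f^v$ be the piecewise linear interpolant on $Z$ of $(f(\theta_v,\cdot)-2a_k)_+$. Its coordinates are nonnegative and convex. Put $F^v=\sum_iw_if_i^v$ and $g^v=f^v-f^{v^-}$. The Lipschitz property and $a_{k-1}=2a_k$ give the following on $Z$, and hence on $\Lambda$:
$$0\le f(\theta,z)-f^v(z)\le3a_k\quad(\theta\in v),\qquad\quad0\le g^v(z)\le4a_k\quad(k\ge1).\tag{5}$$

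**Windows.** For a cell $v$ of level $k$ and an integer $t\ge0$, define the intervals
$$I_v=\{z\in\Lambda:F^v(z)\le\min F^v+40a_k\},\qquad I_{v,t}=\{z\in I_v:F^v(z)\le4^t\rho\}.$$
We give the root an artificial parent. If $\max\{\rho,\min F^o\}\le1$, set $f^{o^-}=0$. Otherwise let $f^{o^-}$ be an affine function agreeing with $f^o$ at the endpoints of $I_o$. This also defines $F^{o^-}$ and $g^o$.

Put $E_i=\max_{I_o}|g_i^o|$. The *active set* $\mathcal A$ consists of the $\lceil N/2\rceil$ indices with the smallest values of $w_i(1+E_i)$.

**Test vectors.** Fix a nonempty window $I_{v,t}$, and let $G^v=F^v+F^{v^-}$. For $j\ge0$, cut the window into $4^j$ pieces on which $G^v$ has equal total variation, always choosing the leftmost possible cut. The cuts and the two endpoints are the *knots of order $j$*. These knot sets are nested.

Let $g_j$ be the piecewise linear interpolant of $g^v$ at the knots of order $j$, let $g_{-1}=0$, and put $\Delta_{v,t,j}=g_j-g_{j-1}$. If $v$ has level $k$, the values of $\Delta_{v,t,j}$ at these knots are *test vectors of type $(k,t,j)$*. There are at most $2\cdot4^j2^{(k+3)d}$ test vectors of each type.

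**Reweighting.** Let $k_0\in\mathbb Z$ be the largest integer with $2^{(k_0+3)d}\le N/C_1$, where $C_1$ is a large absolute constant. A test vector $u$ of type $(k,t,j)$ has *depth* $\nu=|k-k_0|+t+j$ and *threshold*
$$c_u=\begin{cases}0&\text{if }t+j\le\frac54(k_0-k),\\ \sqrt{8D(1+\nu)}&\text{otherwise.}\end{cases}$$
For $x\in\mathbb R^{\mathcal A}$, put $X(u)=\sum_{i\in\mathcal A}x_iw_iu_i$. The constraint associated with $u$ is
$$|X(u)|\le c_u|u|_{\mathcal A},\qquad|u|_{\mathcal A}:=\Big(\sum_{i\in\mathcal A}w_i^2u_i^2\Big)^{1/2}.\tag{6}$$
Let $P$ be the symmetric polytope of all $x\in[-1,1]^{\mathcal A}$ such that:

- $X(\mathbf 1)=0$ and $X(f^{o^-}(z))=0$ for all $z$, which amounts to three linear equations;
- (6) holds for every test vector with $c_u^2\le8\ln N$.

The other constraints (6) are never computed. We will show that they hold with high probability anyway.

> **Algorithm 1: $\epsilon$-Coreset Construction**
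>
> **Input:** the functions $\phi_i$, the ball $\mathbb B$, and $L,\rho,\epsilon,\beta$.
>
> 1. Normalize and discretize as in Section 3. Put $\psi_i(\theta,z)=f_i(\theta,z)-z$.
> 2. By binary search on $Z$ and interpolation, find the least $z_0\in\Lambda$ with $\frac1n\sum_i\psi_i(0,z_0)\le12T$. Set $w=\mathrm{Sample}((\psi_i(0,z_0))_i,\delta)$.
> 3. While the size $N$ of $w$ exceeds $m=C_3D\Phi$, where $C_3$ is a large absolute constant:
>    - Let $x$ be the Euclidean projection of a standard Gaussian vector onto $P$.
>    - If $x$ has more coordinates equal to $1$ than to $-1$, replace it by $-x$.
>    - Replace $w_i$ by $w_i(1+x_i)$ for $i\in\mathcal A$.
>
> **Output:** $w$.

### 4.2 Theoretical Analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $d\ge3$ and $\rho>0$, and define $K$ and $\Phi$ by (2). With probability at least $1-\beta$, Algorithm 1 returns a mass vector $w$ of size
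$$O\big((d+\log(1/\beta))\,\Phi\big)$$
such that $R_w$ is $\epsilon$-close to $R$ on $\mathbb B$. In particular, $w$ is an $\epsilon$-coreset if $\rho\le\inf_\Theta R$.

Steps 1 and 2 use $O\big(n\log\frac{2+K+R(\theta_{\mathtt{anc}})/\rho}\epsilon\big)$ evaluations of the $\phi_i$ and arithmetic operations. On the same event, Step 3 uses $\mathrm{poly}(D,1+K,1/\epsilon)$ further ones and solves logarithmically many convex quadratic programs of that size.

**Remark 1.** No convexity in $\theta$ is needed. The parameters $\sigma$ and $p$ and the geometry of $\Xi$ affect the size only through $K$.

We start with two tools, both proved in Appendix A.

**Lemma 3 (Sampling).** Let $\psi_i:\mathbb B\times[z_0,\infty)\to[0,\infty)$ be $L$-Lipschitz in $\theta$, and continuous and non-increasing in $z$. Suppose $u_i\ge\psi_i(\theta_{\mathtt{anc}},z_0)$, and let $w=\mathrm{Sample}(u,\epsilon)$. With probability at least $1-\beta/2$, the function $\sum_iw_i\psi_i$ is $\epsilon$-close to $\frac1n\sum_i\psi_i$.

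**Lemma 4 (Partial coloring, after [16]).** Let $\alpha=10^{-5}$. Take finitely many vectors $y_j\in\mathbb R^r$ and numbers $c_j\ge0$ with $\sum_je^{-c_j^2/2}\le\alpha r$. Let $x$ be the projection of a standard Gaussian vector onto
$$\{x\in[-1,1]^r:|\langle x,y_j\rangle|\le c_j\|y_j\|_2\text{ for all }j\}.$$

1. With probability at least $1-2e^{-\alpha r}$, at least $\alpha r$ coordinates of $x$ equal $\pm1$.
2. For each fixed $y$ and $s\ge0$, we have $\Pr[|\langle x,y\rangle|>s\|y\|_2]\le2e^{-s^2/2}$.

The next lemma turns flatness of the average into control of the coordinates.

**Lemma 5 (Test vectors are short).** For $z\in I_{v,t}$ we have $g^v(z)=\sum_{j\ge0}\Delta_{v,t,j}(z)$. Every test vector $u$ of type $(k,t,j)$ satisfies $|u|_{\mathcal A}\le C2^{t-j}s_k/\sqrt N$.

*Proof.* We first show that $\|E\|_w\le162$, and that on each nonempty window $I_{v,t}$ of level $k$,
$$\|g^v(z)\|_w\le C4^t\rho_k,\qquad\max G^v-\min G^v\le C4^t\rho_k.\tag{7}$$
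Note that $\min\{a_k,4^t\rho\}\le4^t\rho_k$. There are three cases.

*Level $k\ge1$.* On the window, (5) gives $0\le F^{v^-}\le F^v\le4^t\rho$ and $\|g^v\|_w=F^v-F^{v^-}\le4a_k$. Also, $F^v$ oscillates by at most $40a_k$, so $F^{v^-}$ oscillates by at most $44a_k$. This proves (7).

*The root, with $\max\{\rho,\min F^o\}\le1$.* Here $\|g^o\|_w=G^o=F^o\le\min\{81,4^t\rho\}$ on the window. By convexity, $E_i$ is at most the sum of the values of $f_i^o$ at the endpoints of $I_o$. Hence $\|E\|_w\le162$.

*The root, otherwise.* On $I_o$, both $F^o$ and $F^{o^-}$ take values in $[\min F^o,\min F^o+80]$, and $g^o\le0$. Hence $\|g^o\|_w\le80$, and $G^o$ oscillates by at most 160. A nonempty window has $4^t\rho\ge\max\{\rho,\min F^o\}>1$, so (7) follows. Each $-g_i^o$ is concave and nonnegative on $I_o$, so $E_i$ is at most twice its value at the midpoint. Hence $\|E\|_w\le160$.

Now let $\Pi_j$ denote interpolation at the knots of order $j$. Every coordinate of $f^v$ and $f^{v^-}$ is convex, so it lies below its interpolant. Therefore
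$$\|\Pi_jg^v-g^v\|_w\le\|\Pi_jf^v-f^v\|_w+\|\Pi_jf^{v^-}-f^{v^-}\|_w=\Pi_jG^v-G^v\le C4^{t-j}\rho_k.$$
The last step uses (7), the choice of knots, and the fact that the total variation of a convex function is at most twice its oscillation. This proves the expansion of $g^v$. Together with (7) for $j=0$, it also gives $\|u\|_w\le C4^{t-j}\rho_k$.

Finally, $|u_i|\le2\max_{I_{v,t}}|g_i^v|\le8a_k(1+E_i)$. Since $\sum_iw_i(1+E_i)\le163$, every active index has $w_i(1+E_i)\le326/N$. Thus
$$|u|_{\mathcal A}^2\le\max_{i\in\mathcal A}(w_i|u_i|)\cdot\|u\|_w\le C4^{t-j}a_k\rho_k/N.\qquad∎$$

A round always produces a mass vector, because $x\ge-1$ and $X(\mathbf1)=0$. Call the round *successful* if the new size is at most $(1-\alpha/4)N$ and (6) holds for every test vector.

**Lemma 6 (Success and cost of a round).** If $N\ge12/\alpha$, a round fails with probability at most $2e^{-\alpha N/2}+e^{-2D}/N$. The polytope $P$ can be built with $\mathrm{poly}(N,d,|Z|)$ evaluations and operations.

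*Proof.* We have $\sum_{t+j\le J}4^j\le C4^J$. Writing $r=k_0-k$, the number of test vectors with threshold zero is therefore at most
$$C2^{(k_0+3)d}\sum_{r\ge0}2^{-dr}4^{5r/4}\le CN/C_1.$$
This is where we use $d\ge3$.

A type of depth $\nu$ has at most $2e^{D\nu}N/C_1$ test vectors. Hence
$$\sum_{u:\,c_u>0}e^{-c_u^2/4}\le\frac{2N}{C_1}\sum_{k,t,j}e^{D\nu-2D(1+\nu)}\le Ce^{-2D}N/C_1.$$
Fix $C_1$ so that $C/C_1\le\alpha/8$ in both displays.

Apply Lemma 4 to the vectors $(w_iu_i)_{i\in\mathcal A}$ that define $P$. Including the three equations, its hypothesis holds because $\alpha N/4+3\le\alpha|\mathcal A|$. So, except with probability $2e^{-\alpha N/2}$, at least $\alpha N/4$ weights become zero. By part 2 of that lemma, some omitted constraint fails with probability at most
$$\sum_{u:\,c_u^2>8\ln N}2e^{-c_u^2/2}\le2N^{-2}\sum_{u:\,c_u>0}e^{-c_u^2/4}\le e^{-2D}/N.$$

Each test vector used in $P$ has $e^{-c_u^2/4}\ge N^{-2}$, so there are at most $N^3$ of them. Their types satisfy $D(k-k_0)\le\ln N$ and $k,t,j=O(\log N)$. Each level involved therefore has at most $N^2$ cells, which a breadth-first search of the lattice can list. All functions involved are piecewise linear on $Z$, so the windows and knots can be computed directly. ∎

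For a sufficiently large absolute constant $C_2$, define
$$\epsilon_N=C_2\sqrt{D/N}\,\min\big\{KN^{-1/d},\ (KN^{-1/d})^{1/2}\big\}.$$

**Lemma 7 (Error of a round).** Suppose a successful round turns $w$ into $w'$, and $\epsilon_N\le1$. Let $\theta\in\mathbb B$ be such that $\tau:=\epsilon_N\max\{M_w(\theta),\rho\}\le1$. Then $|M_{w'}(\theta)-M_w(\theta)|\le\tau$.

*Proof.* We have $F_{w'}-F_w=X(f)$. By Lemma 2, it suffices to show $|X(f(\theta,z))|\le\tau/3$ for each $z$ with $F_w(\theta,z)\le M_w(\theta)+\tau$. Fix such a $z$, and let $t\ge0$ be the least integer with $F_w(\theta,z)\le4^t\rho$. Then
$$4^t\rho\le8\max\{M_w(\theta),\rho\}.\tag{8}$$

Let $k_1$ be the least level with $a_{k_1}\le\tau/18$. Take a cell $v_{k_1}\ni\theta$ of that level, with ancestors $v_0,\dots,v_{k_1-1}$. For $k\le k_1$ we have $\tau<36a_k$, so (5) gives
$$F^{v_k}(z)\le F_w(\theta,z)\le M_w(\theta)+\tau\le\min F^{v_k}+39a_k.$$
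Hence $z\in I_{v_k,t}$ for every $k\le k_1$. By Lemma 5,
$$f(\theta,z)=f^{o^-}(z)+\sum_{k=0}^{k_1}\sum_{j\ge0}\Delta_{v_k,t,j}(z)+\big(f(\theta,z)-f^{v_{k_1}}(z)\big).$$
The functional $X$ vanishes on the first term. By (5), the last term contributes at most $3a_{k_1}\le\tau/6$.

Each $\Delta_{v_k,t,j}(z)$ is a convex combination of two test vectors of type $(k,t,j)$. Types with threshold zero contribute nothing. By (6) and Lemma 5, the remaining types contribute at most
$$C4^ts_{k_0}\sqrt{D/N}\sum_{k,j:\ t+j>\frac54(k_0-k)}\sqrt{1+\nu}\;2^{-t-j}\frac{s_k}{s_{k_0}}.\tag{9}$$

We have $\sqrt2\le s_k/s_{k+1}\le2$ for every $k$. Put $r=|k-k_0|$.

- If $k>k_0$, then $2^{-t-j}s_k/s_{k_0}\le2^{-t-j-r/2}\le2^{-\nu/9}$.
- If $k\le k_0$, then $t+j>5r/4$, so $2^{-t-j}s_k/s_{k_0}\le2^{r-t-j}\le2^{-\nu/9}$.

Thus the sum in (9) is at most an absolute constant.

Maximality of $k_0$ gives $a_{k_0}\le CN^{-1/d}$. Since $\rho=1/K$, it follows that $s_{k_0}\sqrt{D/N}\le C\rho\,\epsilon_N/C_2$. By (8), the quantity (9) is at most $C\tau/C_2$, where $C$ does not depend on $C_2$. This is at most $\tau/6$ when $C_2$ is large. ∎

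*Proof (of Theorem 1).* **Sampling.** The point $z_0$ exists because $M_\mu(0)\le10T$. Extend each $\psi_i$ as a constant in $z$ to the right of $\Lambda$, and apply Lemma 3, where $S\le13(1+K)$. With probability at least $1-\beta/2$, its conclusion holds with error $\delta$. Then $F_w$ is $\delta$-close to $F_\mu$ for $z\ge z_0$.

If $z_0>\min\Lambda$, then $\frac1n\sum_i\psi_i(0,z_0)=12T$. For $z<z_0$, monotonicity and the Lipschitz property then show that both $F_\mu$ and $F_w$ are at least $12(1-\delta)T-1>10.5T$. On the other hand, for each $\theta$, both are at most $10.1T$ at a minimizer of $F_\mu(\theta,\cdot)$. So both minima are attained in $z\ge z_0$, and $M_w$ is $\delta$-close to $M_\mu$.

**Reduction.** The definitions of $\Phi$ and $m$ give $\epsilon_m\le C_2\epsilon/\sqrt{C_3}$. For $N\ge m$ we have $\epsilon_N\le\epsilon_m\sqrt{m/N}$. As long as the rounds succeed, their input sizes decrease geometrically and exceed $m\ge C_3D$. For large $C_3$, summing over these sizes gives
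$$\sum\epsilon_N\le\delta,\qquad\sum\big(2e^{-\alpha N/2}+e^{-2D}/N\big)\le\beta/2.$$
By Lemma 6, all rounds succeed with probability at least $1-\beta/2$.

By induction, before each round we have $\max\{M_w,\rho\}\le10e^{2\delta}T\le11T$. By (4), this gives $\tau\le11\delta T\le1$ for every $\theta$. Lemma 7 then shows that $M_{w'}$ is $\epsilon_N$-close to $M_w$, which continues the induction.

**Combining the errors.** The output satisfies $R_w\le M_w\le11T$, so Lemma 1 applies to both $\mu$ and $w$. The two uses of Lemma 1, the sampling, and the rounds have combined error at most $e^{4\delta}-1\le\epsilon$.

The doubling and the binary searches take the stated number of passes. The sample has size $\mathrm{poly}(D,1+K,1/\epsilon)$, and Lemma 6 bounds the remaining work. ∎

**Corollary 1 (Using only upper estimates).** In the setting of [4], suppose we are given estimates $b_i\ge h_i(\theta_{\mathtt{anc}},\lambda_{\mathtt{anc}})$ with average $B$. In $O(n)$ time and with probability at least $1-\beta$, one can compute a dual $\epsilon$-coreset of size
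$$O\big(S_0\epsilon^{-2}(d\log(2S_0/\epsilon)+\log(1/\beta))\big).$$

*Proof.* Comparing with any point of $\Theta$ gives $h_i(\theta_{\mathtt{anc}},\kappa)\le u_i:=b_i+2Ll+L_\lambda\lambda_{\mathtt{anc}}$. On $[\kappa,\infty)$, each $h_i(\theta,\cdot)$ is a finite supremum of affine functions, hence continuous. Apply Lemma 3 with $\psi_i=h_i$, $z_0=\kappa$ and $\rho=H_{\min}$. Then $S\le4S_0$. ∎

## 5 Lower Bounds

Both lower bounds use the same set system. For $J\subseteq[n]$, write $w(J)=\sum_{i\in J}w_i$.

**Lemma 8.** Let $r,s\ge1$ be integers and $n=rds$. There is a family $\mathcal J$ of at most $400\cdot2^drs$ subsets of $[n]$, each with $\mu(J)\le1/r$, such that every $w$ of size at most $n/2$ satisfies
$$\max_{J\in\mathcal J}|w(J)-\mu(J)|\ge\frac1{8r\sqrt s}.$$

*Proof.* We use a standard embedding of $\ell_2$ into $\ell_1$. There are $G_1,\dots,G_{400s}\in\{\pm1\}^s$ with
$$\frac1{400s}\sum_j|\langle G_j,y\rangle|\ge\tfrac12\|y\|_2\quad\text{for all }y.\tag{10}$$
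Indeed, for random signs and a unit vector $y$, Khintchine's inequality shows that the left side has mean at least $1/\sqrt2$. Symmetrization and contraction [18] bound its expected largest deviation over unit vectors by $4\sqrt{s/(400s)}=1/5$.

Split $[n]$ into $r$ groups, each consisting of $d$ blocks of length $s$. For each group, each $j$ and each $\chi\in\{\pm1\}^d$, put in $\mathcal J$ the set $J_\chi$ of positions in that group where $(\chi_1G_j,\dots,\chi_dG_j)$ equals $1$.

In some group, $w$ has at least $ds/2$ zeros. Let $k_b$ be the number of zeros in its $b$-th block, and let $y_b$ be the restriction of $y=w-\mu$ to that block. Then
$$\sum_b\|y_b\|_2\ge\sum_b\frac{\sqrt{k_b}}n\ge\sum_b\frac{k_b}{n\sqrt s}\ge\frac1{2r\sqrt s}.$$
By (10), some $j$ has $\sum_b|\langle G_j,y_b\rangle|\ge1/(4r\sqrt s)$. For a suitable $\chi$, this sum equals $y(J_\chi)-y(J_{-\chi})$. ∎

**Theorem 2 (Optimality).** Let $d\ge1$, $p\ge1$, $\sigma>0$, $\epsilon\le1/16$ and $K\ge20000\epsilon$. There is an instance satisfying Assumptions 1 and 2, with $L=l=1$ and $R\ge1/K$ on $\Theta=\mathbb B$, for which every $\epsilon$-coreset has size $\Omega(d\Phi)$. If $d\ge4+\log_{10}\Phi$, the loss can be taken convex in $\theta$.

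*Proof.* Put $Y=K/(20000\epsilon)\ge1$ and
$$s=\Big\lfloor\min\big\{(16\epsilon)^{-2},\,Y^{\frac{2d}{d+2}}\big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{(Y\sqrt s)^{\frac d{d+1}}}s\Big\rfloor,\qquad\eta=\frac{(rs)^{-1/d}}{800}.$$
Then $r,s\ge1$, $(rs)^{1+1/d}\le Y\sqrt s$, and $c\Phi\le rs\le\Phi$.

Take $\mathcal J$ from Lemma 8. By volume, a maximal $\eta$-separated subset of $\mathbb B$ has at least $\eta^{-d}\ge|\mathcal J|$ points. Assign distinct points $\theta_J$ of this subset to the sets $J\in\mathcal J$.

Let $\Xi$ consist of $n$ data points on a line with spacing $\Gamma$, all with the same label. With an empty maximum read as zero, define
$$\ell(\theta,\xi_i)=\frac1K+\max_{J\ni i}\big(\eta-\|\theta-\theta_J\|_2\big)_+.$$
This loss satisfies both assumptions. At $\lambda=\eta/\Gamma^p$ we have $h_i(\theta,\lambda)=\ell(\theta,\xi_i)$. So for every mass vector $w$,
$$0\le R_w(\theta_J)-\big(1/K+\eta\,w(J)\big)\le\eta(\sigma/\Gamma)^p.$$

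Our choices give $\eta/(16r\sqrt s)\ge\epsilon\eta/r$ and $\eta/(16r\sqrt s)\ge1/(12800Y)>\epsilon/K$. Adding these,
$$\frac\eta{8r\sqrt s}>\epsilon\Big(\frac1K+\frac\eta r\Big).$$
For large $\Gamma$, Lemma 8 therefore excludes every $\epsilon$-coreset of size at most $n/2=\Omega(d\Phi)$.

For the convex version we use losses of the form introduced by Feldman [19]. A spherical cap of Euclidean radius $1/20$ has relative area at most $20^{1-d}$. So there are at least $20^{d-1}\ge|\mathcal J|$ unit vectors with pairwise distances at least $1/20$. Take the $\theta_J$ among them, and replace each term of the maximum by $(\langle\theta,\theta_J\rangle-1+\eta)_+$. Since $\eta\le1/800$, we still have $\ell(\theta_J,\xi_i)=1/K+\eta\mathbf1[i\in J]$, and the proof is unchanged. ∎

**Theorem 3 (Dual coresets are larger).** For $d\ge1$ and $\epsilon\le c$, there is an instance with $p=1$ and $L=l=\rho=1$ for which every dual $\epsilon$-coreset has size $\Omega(d\epsilon^{-(4d+2)/(2d+5)})$.

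*Proof.* Apply Lemma 8 with $r=1$ and an integer $s$ chosen below. Put
$$q=\lceil(400s)^{1/(2d+1)}\rceil,\qquad\eta=\frac1{2q^2},\qquad Q=\Big\{0,\frac1q,\dots,\frac{q-1}q\Big\}.$$
Since $q\eta^{-d}\ge|\mathcal J|$, we can assign distinct pairs $(\theta_J,t_J)$ to the sets $J$. Here $\theta_J$ lies in a fixed $\eta$-separated subset of $\Theta=\mathbb B$, and $t_J\in Q$.

Let $\Xi=\{i(q+1)+t:i\in[n],\,t\in Q\}\subset\mathbb R$, with data $\xi_i=i(q+1)$. Define
$$\ell(\theta,\xi_i+t)=1+t-\frac{t^2}2+\max_{J\ni i,\ t_J=t}\big(\eta-\|\theta-\theta_J\|_2\big)_+\in[1,2].$$
Here $\kappa=0$ and $\bar\lambda\ge\mathtt C\ge1$. A dual coreset must therefore handle the query $\theta=\theta_J$, $\lambda=1-t_J\in[1/q,1]$.

At this query, moving $\xi_i$ to a point $\xi_{i'}+t$ with $i'\ne i$ costs at least 1, so it does not help. Moving it to $\xi_i+t$ yields $1+t_J^2/2-(t-t_J)^2/2$, plus a term in $[0,\eta]$. Thus $t=t_J$ is optimal, and
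$$h_i(\theta_J,1-t_J)=1+t_J^2/2+\eta\mathbf1[i\in J].$$
By Lemma 8, every mass vector of size at most $ds/2$ has error at least $\eta/(8\sqrt s)\ge cs^{-(2d+5)/(4d+2)}$ at some such query. This exceeds $2\epsilon$ when $s=\lfloor c'\epsilon^{-(4d+2)/(2d+5)}\rfloor$ for a small absolute constant $c'$. Since all $h_i\le2$, the theorem follows. ∎

## 6 Applications

For the hinge, logistic and Huber losses on a bounded feature space, Theorem 1 applies directly. On $\mathbb X=\mathbb R^d$, the uniform Lipschitz condition of Assumption 1 fails, but a change of variables restores Claim 1. We take $p=1$ and use the formulas for $h_i$ from [20], as recorded in [4, Section 5].

### 6.1 Binary Classification

Let $\mathsf L$ be the hinge or logistic loss, and let $\|\cdot\|_*$ be the dual feature norm. For $\lambda\ge\|\theta\|_*$,
$$h_i(\theta,\lambda)=\max\{\mathsf L(y_i\theta^\top x_i),\ \mathsf L(-y_i\theta^\top x_i)-\lambda\gamma\},$$
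and $h_i$ is infinite otherwise. Put $\phi_i(\theta,z)=h_i(\theta,\|\theta\|_*+z/\sigma)$. These functions satisfy Claim 1 with
$$L=\max_i\|x_i\|_2+\gamma\max_{\|\theta\|_2=1}\|\theta\|_*.$$
The risk equals $\sigma\|\theta\|_*$ plus the right side of (3). Adding the same nonnegative function to both sides preserves closeness. So Theorem 1 holds with this $L$, which does not depend on $\sigma$.

### 6.2 Regression

Let $\mathsf L$ be the Huber loss with threshold $\delta_H$. The risk is $\sum_iw_i\mathsf L(\theta^\top x_i-y_i)$ plus a nonnegative term independent of $w$. Take $\phi_i(\theta,z)=\mathsf L(\theta^\top x_i-y_i)$. Theorem 1 then holds with $L=\delta_H\max_i\|x_i\|_2$.

Theorem 2 concerns general Lipschitz losses. We do not claim optimality for these particular models.

## 7 Conclusion

We have determined the worst-case coreset size for WDRO with Lipschitz losses, up to an absolute constant for $d\ge3$ and up to logarithms for $d\le2$. Three questions remain open:

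- Are the logarithms for $d\le2$ necessary?
- What is the optimal size for convex losses in low dimension?
- Can the optimal size be attained efficiently from coarse estimates of the dual loss?

## A Omitted Proofs

### A.1 Proof of Lemma 3

Let $\epsilon_0$ be a small absolute multiple of $\epsilon$, and let $\tilde w$ be the weights before normalization. Put $\Psi=\frac1n\sum_i\psi_i$ and $\tilde\Psi=\sum_i\tilde w_i\psi_i$. Extend all functions to $z=\infty$ by taking limits.

For fixed $(\theta,z)$, the value $\tilde\Psi$ is an average of $m_0$ independent variables in $[0,U]$ with mean $\Psi$. Bernstein's inequality gives
$$\Pr\big[|\tilde\Psi-\Psi|>\epsilon_0\max\{\Psi,\rho\}\big]\le2\exp\big(-m_0\epsilon_0^2/(3S)\big).$$
Applied to the constant function $\rho$, the same bound controls the event $|\sum_i\tilde w_i-1|>\epsilon_0$.

Take an $(\epsilon_0\rho/L)$-net of $\mathbb B$ with at most $(1+2S/\epsilon_0)^d$ points. For each net point, choose at most $S/\epsilon_0+2$ values of $z$, including $z_0$ and $\infty$, so that $\Psi$ drops by at most $\epsilon_0\rho$ between consecutive values. By the choice of $m_0$, with probability at least $1-\beta/2$ the estimates hold for all these pairs and for the total mass.

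For any other $z$, both $\Psi$ and $\tilde\Psi$ lie between their values at the two neighboring chosen points. Moving $\theta$ to the net changes each by at most $2\epsilon_0\rho$. So $\tilde\Psi$ is $C\epsilon_0$-close to $\Psi$ everywhere. Normalization multiplies $\tilde\Psi$ by $1+O(\epsilon_0)$. ∎

### A.2 Proof of Lemma 4

Let $g$ be the Gaussian vector. We use two classical facts.

- *Gaussian concentration.* A 1-Lipschitz function of $g$ exceeds its mean by $s$ or more with probability at most $e^{-s^2/2}$. The same holds for the lower tail.
- *Šidák's inequality.* The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Projection onto a symmetric convex set is odd and 1-Lipschitz. So $\langle x,y\rangle$ has mean zero and is $\|y\|_2$-Lipschitz in $g$. This proves part 2.

Part 1 follows the argument of [16]. For $J\subseteq[r]$ with $|J|\le\alpha r$, let $P_J$ be defined by all the given slabs together with the constraints $|x_i|\le1$ for $i\in J$.

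Let $V$ be the subspace orthogonal to the coordinate vectors in $J$ and to all $y_j$ with $c_j\le2$. Its codimension is at most $(1+e^2)\alpha r\le9\alpha r$. By Šidák's inequality, the Gaussian measure of $P_J\cap V$ in $V$ is at least
$$\prod_{j:\,c_j>2}(1-e^{-c_j^2/2})\ge e^{-2\alpha r}.$$
The lower tail bound then shows that a standard Gaussian in $V$ has expected distance at most $2\sqrt{\alpha r}$ from $P_J\cap V$. The component of $g$ orthogonal to $V$ has expected norm at most $3\sqrt{\alpha r}$. Hence
$$\mathbb E\,\mathrm{dist}(g,P_J)\le5\sqrt{\alpha r}\le0.02\sqrt r.$$
On the other hand,
$$\mathbb E\,\mathrm{dist}(g,[-1,1]^r)\ge\sqrt r\;\mathbb E(|g_1|-1)_+\ge0.16\sqrt r.$$

There are at most $(e/\alpha)^{\alpha r}$ sets $J$. Except with probability $((e/\alpha)^{\alpha r}+1)e^{-0.07^2r/2}\le2e^{-\alpha r}$, all of them satisfy
$$\mathrm{dist}(g,P_J)<0.09\sqrt r<\mathrm{dist}(g,[-1,1]^r).$$

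Suppose that on this event the set $J=\{i:|x_i|=1\}$ has at most $\alpha r$ elements. Removing inactive constraints does not change a projection. So $\mathrm{dist}(g,P_J)=\|g-x\|_2\ge\mathrm{dist}(g,[-1,1]^r)$, a contradiction. ∎

### A.3 Dimensions One and Two

**Proposition 2.** For $d\le2$, a variant of Algorithm 1 satisfies Theorem 1 with the size multiplied by $O(\log^7(2D(1+K)/\epsilon))$.

*Proof.* Put $\mathcal L=\log_2(2N|Z|)$. We change the knots and the thresholds.

*Knots.* Let $G=G^v$ have oscillation $\omega$ on a window $I$. If $\omega=0$, the endpoints suffice. Otherwise cut $I$ at the distances $2^{-i}|I|$ from each endpoint, for $1\le i\le\lceil\log_2|Z|\rceil$. Each of the two outermost pieces contains at most one point of $Z$. Make these points and all the cuts knots. Interpolation of $G$ is then exact on those two pieces.

Every other piece $J$ is at distance at least $|J|$ from both endpoints, so convexity gives $|G'|\le\omega/|J|$ on $J$. The increasing function $z/|J|+|J|G'(z+)/\omega$ therefore varies by at most 3 on $J$. Place knots of order $j$ wherever it crosses a multiple of $2^{-j}$.

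Between consecutive knots, the interpolation error is at most the length times the change of slope, hence at most $4^{-j}\omega$. So Lemma 5 holds with nested sets of $O(2^j\mathcal L)$ knots.

*Thresholds.* Define $k_0$ using $N/(C_1\mathcal L^2)$ in place of $N/C_1$. Set the threshold to zero when $t+j\le k_0-k$. The number of zero thresholds is at most
$$C\mathcal L\sum_{0\le k\le k_0}2^{(k+3)d}2^{k_0-k}\le CN/C_1.$$
The rest of Lemma 6 is unchanged.

In the sum in (9), each of the $O(\mathcal L)$ levels $k\le k_0$ now contributes $O(\sqrt{\mathcal L})$, and the other levels contribute $O(1)$ in total. The bound on $s_{k_0}$ grows by a factor of at most $\mathcal L^2$. Thus Lemma 7 holds with $C\mathcal L^{7/2}\epsilon_N$ in place of $\epsilon_N$. Multiplying $m$ by the stated factor again makes these errors sum to at most $\delta$, and the proof of Theorem 1 applies. ∎
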